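# Uniform reconstruction and forecasting of long signals by Singular Spectrum Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform error of Singular Spectrum Analysis (SSA) when the noise level is fixed and the series length $N$ tends to infinity. Let the noise be stationary and Gaussian, and let SSA retain any fixed number of components not smaller than the rank of the signal. We prove that the reconstruction, and the recurrent forecast over horizons proportional to $N$, have uniform error $O(\sqrt{\ln N/N})$ simultaneously for all undamped signals. Nothing is assumed about frequency separation, amplitudes or singular value gaps, and the rate is minimax optimal. A fixed signal of finite rank is asymptotically reconstructed if and only if all its characteristic roots lie on the unit circle. For non-Gaussian linear noise we obtain the same rate with a threshold rule, and we find the main term of the error.

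## 1. Introduction

Methods that extract a signal from the leading singular vectors of a Hankel matrix have been used for decades in geophysics, engineering and economics. Among them, Singular Spectrum Analysis is the standard tool for estimating the signal itself and its future values; see [2, 3].

Let us recall the procedure. A signal $\mathrm F=(x_n)$ is governed by a linear recurrent formula (LRF). We observe $x_n+\delta e_n$ for $0\le n<N$, where $(e_n)$ is a noise series. Choose a window length $L$, put $K=N+1-L$, and form the $L\times K$ trajectory matrices ${\bf H}=(x_{i+j})$, ${\bf E}=(e_{i+j})$ and ${\bf H}(\delta)={\bf H}+\delta{\bf E}$. Indices start from zero. Let $(\sigma_k,U_k,V_k)$ be the singular triples of ${\bf H}(\delta)$, with $\sigma_1\ge\sigma_2\ge\dots$ SSA with $r$ components computes
$$\widetilde{\bf H}=\sum_{k\le r}\sigma_kU_kV_k^{\rm T},\qquad \widetilde{\bf P}=\sum_{k\le r}U_kU_k^{\rm T}.$$
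For $n<N$, the *reconstruction* $\widetilde x_n$ is the average of the entries of $\widetilde{\bf H}$ with $i+j=n$. For $n\ge N$, the *recurrent forecast* is
$$\widetilde x_n=\sum_{j=1}^{L-1}a_j\widetilde x_{n-j},\qquad a_j=\frac{\widetilde{\bf P}_{L-1,L-1-j}}{1-\widetilde{\bf P}_{L-1,L-1}}.\tag{1.1}$$

Nekrutkin [1] began the perturbation analysis of this scheme for fixed $\delta$ and $N\to\infty$. He estimated the distance between the perturbed and unperturbed signal subspaces, and asked when SSA *asymptotically reconstructs* the signal, that is, when $\max_{n<N}|\widetilde x_n-x_n|\to0$. He showed that convergence of the subspaces does not suffice, and settled two examples of rank one. Later papers treat an exponential signal [4] and a linear signal [5] in harmonic noise. A scheme for estimating the forecast error is given in [6].

General results are available in other norms or for other methods. Mean square bounds are known for a variant of SSA based on Page matrices [7] and for a combination of two Hankel truncations [8]. Sharp rates are known for the ESPRIT estimates of separated frequencies [9]. Juditsky and Nemirovski [10] obtained the pointwise rate $\sqrt{\ln N/N}$ for filters computed by convex programming; see [11] for the mean square theory of such filters. Entrywise perturbation bounds such as [12] need a spectral gap and independence between rows, and neither is available here. We know of no uniform bound for SSA itself over a general class of signals.

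Our aim is to answer the question of [1] for all signals of finite rank in stationary Gaussian noise, with the optimal rate and including the forecast. The following example shows the form of the results.

**Example 1.1.** Let the noise be Gaussian white or red noise, let $L\sim N/2$, and let $r$ be fixed and not smaller than the rank of the signal.

a) If $\mathrm F$ is a sum of polynomials and polynomially modulated harmonics, then almost surely
$$\max_{0\le n\le 2N}|\widetilde x_n-x_n|\le C|\delta|\sqrt{\ln N/N}$$
for large $N$, where $C$ does not depend on $\mathrm F$.

b) The same bound holds for signals that change with $N$, for instance
$$x_n=e^{N}\cos\omega n+\cos\big((\omega+N^{-2})n\big)+N^{-1/2}\cos\omega'n.$$
Here the last harmonic is below the detection level, so SSA retains components produced by the noise.

c) If a fixed signal contains a term $a^n$ with $|a|\ne1$, then it is not asymptotically reconstructed.

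The difficulty lies at the ends of the series, where the averaging involves few entries and where the forecast starts. We reduce the problem to one estimate:
$$\|{\bf E}V_k\|_\infty+\|{\bf E}^{\rm T}U_k\|_\infty=O(\sqrt{\ln N}),\qquad k\le r.$$
This is the order one would get for vectors independent of the noise. We prove it even when $\sigma_k$ lies inside the noise spectrum, where perturbation series diverge.

Section 2 contains a deterministic bound for the uniform error. The main results are in Section 3. Section 4 treats non-Gaussian noise and the main term of the error. Appendix 1 contains the proofs, except for the estimates of random trajectory matrices, which are in Appendix 2.

## 2. Perturbations in the uniform norm

We write $\|\cdot\|$ for the Euclidean and spectral norms. The largest modulus of an entry is $\|\cdot\|_\infty$ for vectors and $\|\cdot\|_{\max}$ for matrices. Fix an integer $r\ge1$ and numbers $b\ge0$, $h\ge1$, $D\ge1$, $0<\alpha\le1/2$. We always assume that
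$$\alpha N\le L\le(1-\alpha)N$$
and that $N$ is sufficiently large. The constants $c,C$ and the lower bound for $N$ may depend on these parameters and on the law of the noise. They do not depend on the signal or on $\delta$, except in statements about a fixed signal.

### 2.1. Undamped signals

Let $\mathcal F_N(r,b)$ be the set of real sequences $(x_n)_{n\in\mathbb Z}$ that satisfy a real LRF of order $r$ whose characteristic roots obey
$$\big|\ln|\rho_j|\big|\le b/N,\qquad j=1,\dots,r.\tag{2.1}$$
The LRF need not be minimal, and its roots may coincide or be arbitrarily close. For $b=0$ we get all sums of polynomially modulated harmonics of rank at most $r$. For $b>0$ the class also contains the discretized exponentials of [4].

Put $M=2N+1$ and $z_t=e^{2\pi it/M}$. For $t\in\mathbb Z_M$, let $|t|$ be the cyclic distance from $t$ to $0$.

**Lemma 2.1.** *Let $x$ be a complex solution of an LRF satisfying (2.1). Let $I\subset[-N,N]$ be an interval of integers with $\alpha N\le|I|\le N$, and put $\|x\|_I^2=\sum_{n\in I}|x_n|^2$.*

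1. *We have $\max_{|n|\le hN}|x_n|\le CN^{-1/2}\|x\|_I$.*
2. *Let $z_{t_j}$ be the point $z_t$ nearest to $\rho_j$. There is a function $x^\circ$ on $\mathbb Z_M$, equal to $x$ on $I$, such that for all $t$*
$$M^{-1/2}\Big|\sum_nx_n^\circ z_t^{-n}\Big|\le C\|x\|_I\sum_{j=1}^r(1+|t-t_j|)^{-2}.$$

The first assertion is a discrete version of the classical inequalities of Turán and Nikolskii type for exponential sums.

### 2.2. A general upper bound

**Theorem 2.1.** *Let $\mathrm F\in\mathcal F_N(r,b)$, and let SSA retain $r'\le r$ components. Suppose that for some $\tau>0$ and $\Theta\ge1$ we have $|\delta|\,\|{\bf E}\|\le\Theta\tau$, $\sigma_{r'+1}\le\Theta\tau$, and*
$$\sigma_k\ge\tau,\qquad|\delta|\big(\|{\bf E}V_k\|_\infty+\|{\bf E}^{\rm T}U_k\|_\infty\big)\le\Theta\tau N^{-1/2}\qquad(k\le r').$$
*Then $\|U_k\|_\infty+\|V_k\|_\infty\le CN^{-1/2}$ for $k\le r'$, the forecast (1.1) is well defined, and*
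$$\|\widetilde{\bf H}-{\bf H}\|_{\max}\le C\tau/N,\qquad\max_{0\le n\le hN}|\widetilde x_n-x_n|\le C\tau/N.$$
*Here $C$ and the lower bound for $N$ also depend on $\Theta$.*

**Remark 2.1.** Let $m_n$ be the number of entries with $i+j=n$. With $r$ components, $\widetilde{\bf H}-{\bf H}$ has rank at most $2r$ and norm at most $2|\delta|\,\|{\bf E}\|$. Hence $|\widetilde x_n-x_n|\le4r|\delta|\,\|{\bf E}\|/m_n$. This simple bound is adequate in the middle of the series, but at the ends it is too large by a factor of order $N$.

## 3. Long signals in stationary Gaussian noise

In this section $(e_n)$ is a centered stationary Gaussian series. We assume that its covariance function $R_e$ is absolutely summable and that the spectral density $g(\omega)=\sum_kR_e(k)e^{-ik\omega}$ is strictly positive.

### 3.1. Reconstruction and forecast

**Theorem 3.1.** *With probability at least $1-N^{-D}$ we have $\|{\bf E}\|\le C\sqrt{N\ln N}$ and, simultaneously for all $\mathrm F\in\mathcal F_N(r,b)$, $\delta\ne0$ and $k\le r$,*
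$$\sigma_k\ge c|\delta|\sqrt{N\ln N},\qquad\|{\bf E}V_k\|_\infty+\|{\bf E}^{\rm T}U_k\|_\infty\le C\sqrt{\ln N}.$$

Since $\sigma_{r+1}\le|\delta|\,\|{\bf E}\|$, Theorem 2.1 applies with $\tau=c|\delta|\sqrt{N\ln N}$. This gives our main result.

**Theorem 3.2.** *With probability at least $1-N^{-D}$, simultaneously for all $\mathrm F\in\mathcal F_N(r,b)$ and $\delta\neq0$, SSA with $r$ components satisfies*
$$\max_{0\le n\le hN}|\widetilde x_n-x_n|\le C|\delta|\sqrt{\frac{\ln N}N}.\tag{3.1}$$
*In particular, almost surely (3.1) holds for all large $N$.*

**Remark 3.1.**

1. The method needs only an upper bound $r$ for the rank. Overestimating the rank by a fixed amount affects only the constant.
2. Take $\mathrm F=0$. Then Theorems 2.1 and 3.1 show that the $r$ leading singular vectors of a Gaussian Hankel matrix have uniform norm $O(N^{-1/2})$. This is the least possible order. For a matrix with independent Gaussian entries the order is $\sqrt{\ln N/N}$.
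3. We do not track the dependence of $C$ on $r$ and $h$.

No method has a better rate, even at a single point. The argument is the standard one; see [10] for related lower bounds.

**Proposition 3.1.** *Let $r\ge2$. For every $n_0\in\mathbb Z$ and every estimator $\widehat x$ based on the $N$ observations,*
$$\sup_{\mathrm F\in\mathcal F_N(r,0)}\mathbb P\Big(|\widehat x-x_{n_0}|\ge c|\delta|\sqrt{\ln N/N}\Big)\ge\frac13.$$

### 3.2. A criterion for asymptotic reconstruction

**Theorem 3.3.** *Fix $\delta\ne0$ and a signal whose minimal LRF has order $d\le r$. For SSA with $r$ components the following are equivalent:*

1. *all characteristic roots of the signal lie on the unit circle;*
2. *$\max_{0\le n<N}|\widetilde x_n-x_n|\to0$ almost surely;*
3. *$\max_{0\le n<N}|\widetilde x_n-x_n|\to0$ in probability.*

*If no root lies outside the unit circle, then almost surely $\widetilde x_n$ approximates the undamped part of the signal uniformly, at the rate (3.1).*

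## 4. Linear noise and the main term of the error

Now let $e_n=\sum_jc_j\upsilon_{j+n}$, where $\sum|c_j|<\infty$. The variables $\upsilon_n$ are independent and centered, with $(\mathbb E|\upsilon_n|^p)^{1/p}\le C\sqrt p$ for all $p\ge1$. We do not prove Theorem 3.2 in this generality. Its conclusion does hold if only the components above the noise level are retained.

Let ${\bf P}$ and ${\bf Q}$ be the orthogonal projectors onto the column and row spaces of ${\bf H}$.

**Theorem 4.1.**

1. *There is $C_0$ with the following property. Let $\mathrm F\in\mathcal F_N(r,b)$, and let SSA retain the components with $\sigma_k\ge C_0|\delta|\sqrt{N\ln N}$. Then (3.1) holds with probability at least $1-N^{-D}$.*
2. *Fix $\delta\ne0$ and a signal of rank $d$ with all roots on the unit circle. Let SSA retain $d$ components. Then almost surely (3.1) holds for large $N$, and*
$$\big\|\widetilde{\bf H}-{\bf H}-\delta({\bf PE}+{\bf EQ}-{\bf PEQ})\big\|_{\max}=O(\ln N/N).$$

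The subtracted matrix is the term linear in $\delta$ in the expansion of [1, Section 5.3], which is also the basis of the first-order error calculations in [3]. Thus the linearization is valid at a fixed noise level, uniformly up to the ends of the series.

## 5. Appendix 1: Proofs

**Proof of Lemma 2.1.** Let $Z$ be the shift, $(Zx)_n=x_{n+1}$.

1\. For $1\le k\le N$ we have $\prod_j(Z^k-\rho_j^k)x=0$ and $|\rho_j|^{\pm k}\le e^b$. Hence, for either choice of sign, $|x_n|\le C\sum_{j=1}^r|x_{n\pm jk}|$. Averaging over $k\le\alpha N/(3r)$ gives
$$|x_n|\le\frac CN\sum_{1\le m\le\alpha N/3}|x_{n\pm m}|.\tag{5.1}$$
If $n\in I$, one of the two ranges lies in $I$, and the Cauchy–Schwarz inequality gives the assertion. Outside $I$, apply the discrete Gronwall inequality to (5.1). This costs a factor of at most $(1+C/N)^{(h+1)N}$.

2\. Equip the solution space with the norm $\|x\|_*=\max_{|n|\le2N}|x_n|$. By part 1, $\|Z^k\|_*\le C$ for $0\le k\le N$, and so $\|Z^k\|_*\le Ce^{Ck/N}$ for all $k\ge0$. Therefore
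$$\|(\zeta-Z)^{-1}\|_*\le\frac C{|\zeta|-1}\qquad\text{for }|\zeta|\ge1+C_1/N.$$

Let $|z|=1$, and suppose that $\Delta=\min_j|z-\rho_j|\ge4C_1/N$. Put $p(\zeta)=\prod_j(\zeta-\rho_j)$ and $\zeta=z(1+v\Delta)$. Then $p(\zeta)(\zeta-Z)^{-1}$ is a polynomial in $v$ of degree less than $r$. For $v\in[1/4,1/2]$ its norm is at most $C|p(z)|/\Delta$. Lagrange extrapolation to $v=0$ gives $\|(z-Z)^{-1}\|_*\le C/\Delta$.

Take a cutoff $\phi_n\in[0,1]$ that equals $1$ on $I$, vanishes at distance more than $N/4$ from $I$, and has second differences $O(N^{-2})$. Put $x^\circ=\phi x$ and $y=(Z-z)^{-2}x$. Up to a factor of modulus one, $x_nz^{-n}$ is the second difference of $y_nz^{-n}$. Summing by parts twice, we get
$$\Big|\sum_nx^\circ_nz^{-n}\Big|\le\frac CN\|y\|_*\le CN(N\Delta)^{-2}\|x\|_*.$$
For every $z$ on the circle the sum is also at most $CN\|x\|_*$. It remains to use part 1 and the inequality $N|z_t-\rho_j|\ge c|t-t_j|-C$. ∎

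**Proof of Theorem 2.1.** The column and row spaces of ${\bf H}$ consist of segments of solutions of the LRF. By Lemma 2.1, their vectors satisfy $\|X\|_\infty\le CN^{-1/2}\|X\|$. Consequently,
$$\|{\bf B}\|_{\max}\le C\|{\bf B}\|/N\qquad\text{whenever }{\bf B}={\bf PBQ}.\tag{5.2}$$

Put $U_k'={\bf H}V_k/\sigma_k$ and $V_k'={\bf H}^{\rm T}U_k/\sigma_k$. Then
$$U_k=U_k'+\delta{\bf E}V_k/\sigma_k,\qquad V_k=V_k'+\delta{\bf E}^{\rm T}U_k/\sigma_k.$$
So $\|U_k'\|,\|V_k'\|\le1+\Theta$, and each of $U_k',V_k',U_k,V_k$ has uniform norm $O(N^{-1/2})$. Furthermore,
$$\sigma_kU_kV_k^{\rm T}-\sigma_kU_k'V_k'^{\rm T}=\delta({\bf E}V_k)V_k^{\rm T}+\delta U_k'({\bf E}^{\rm T}U_k)^{\rm T},$$
and the entries of this matrix are $O(\tau/N)$. Thus
$$\widetilde{\bf H}-{\bf H}={\bf B}+{\bf B}_1,\qquad{\bf B}=\sum_{k\le r'}\sigma_kU_k'V_k'^{\rm T}-{\bf H},\qquad\|{\bf B}_1\|_{\max}\le C\tau/N.$$
Since $\|\widetilde{\bf H}-{\bf H}\|\le2\Theta\tau$ and $\|{\bf B}_1\|\le C\tau$, we have $\|{\bf B}\|\le C\tau$. Now (5.2) gives $\|\widetilde{\bf H}-{\bf H}\|_{\max}\le C\tau/N$, and hence the bound for $n<N$.

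We turn to the forecast. Since $\|\widetilde{\bf P}\|_{\max}\le C/N$, the coefficients in (1.1) are defined and satisfy $|a_j|\le C/N$. The sequence $q_n=x_n-\sum_ja_jx_{n-j}$ solves the same LRF as the signal. For $L-1\le n<N$, the numbers $(1-\widetilde{\bf P}_{L-1,L-1})q_n$ form the last row of
$$({\bf I}-\widetilde{\bf P}){\bf H}={\bf H}-\widetilde{\bf H}+\delta\sum_{k\le r'}U_k({\bf E}^{\rm T}U_k)^{\rm T}.$$
So $|q_n|\le C\tau/N$ at $K$ consecutive points. By Lemma 2.1 such a bound holds for all $n\le hN$, $n\ge0$. For $n\ge N$,
$$\widetilde x_n-x_n=\sum_ja_j(\widetilde x_{n-j}-x_{n-j})-q_n,$$
and the Gronwall inequality completes the proof. ∎

**Proof of Proposition 3.1.** The series $\delta e_n$ is the sum of white noise of variance $s^2=\delta^2\min g$ and an independent Gaussian series. So it suffices to treat this white noise.

Put $a=s\sqrt{\ln N/N}$ and consider the signals $a\cos(2\pi k(n-n_0)/N)$ for $1\le k<N/2$. All of them equal $a$ at $n_0$. On the observation interval they are orthogonal, with squared norm $a^2N/2$. Hence the $\chi^2$-divergence of the uniform mixture of their laws from the law of pure noise is $(\sqrt N-1)/\lfloor(N-1)/2\rfloor\to0$. The test $\{\widehat x\ge a/2\}$ therefore has error probabilities whose sum is at least $1-o(1)$. ∎

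**Proof of Theorem 3.3.** Theorem 3.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. We show that 3 fails whenever 1 fails.

Suppose first that no root lies outside the unit circle. Write $\mathrm F=\mathrm F^0+\mathrm F^1$, where $\mathrm F^0\in\mathcal F_N(r,0)$ and $\mathrm F^1$ decays exponentially. The likelihood ratio of the observations under $\mathrm F$ with respect to $\mathrm F^0$ has second moment at most
$$\exp\Big(\sum_{n\ge0}(x_n^1)^2\big/(\delta^2\min g)\Big).$$
So an event of probability at most $N^{-4}$ under $\mathrm F^0$ has probability $O(N^{-2})$ under $\mathrm F$. By Theorem 3.2 and the Borel–Cantelli lemma, $\widetilde x_n-x_n^0$ satisfies the bound (3.1) almost surely for large $N$. This proves the last assertion of the theorem. It also shows that 3 fails if $\mathrm F^1\ne0$.

Now let $\rho$ be a root with $|\rho|>1$, and put $W_j=(1,\rho,\dots,\rho^{j-1})^{\rm T}$. By minimality of the LRF, $\rho^n$ is a fixed linear combination of $x_n,\dots,x_{n+d-1}$. Thus $W_K={\bf H}^{\rm T}X$ with $\|X\|$ independent of $N$.

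The matrix ${\bf G}={\bf H}(\delta)-\widetilde{\bf H}$ satisfies $\|{\bf G}\|\le|\delta|\,\|{\bf E}\|$ and ${\bf G}{\bf H}(\delta)^{\rm T}={\bf G}{\bf G}^{\rm T}$. Hence $\|{\bf G}W_K\|\le2\delta^2\|{\bf E}\|^2\|X\|$. Since $W_LW_K^{\rm T}$ is a Hankel matrix,
$$\sum_{n<N}m_n\rho^{n-N+1}(x_n+\delta e_n-\widetilde x_n)=\rho^{1-N}W_L^{\rm T}{\bf G}W_K=O(|\rho|^{-K}\|{\bf E}\|^2).$$
The right-hand side tends to zero in probability. The moduli of the weights $m_n\rho^{n-N+1}$ have bounded sum, because $m_n\le N-n$. So 3 would force $\sum_nm_n\rho^{n-N+1}e_n\to0$ in probability. This is impossible, since this centered Gaussian variable has mean square at least $\min g$. ∎

**Proof of Theorem 4.1.** By scaling, take $\delta=1$. Put $\tau=\sqrt{N\ln N}$ and $\mathcal E(U,V)=({\bf E}V,{\bf E}^{\rm T}U)$. Let $\mathbb W$ be the direct sum of the column and row spaces of ${\bf H}$. Apply Lemma 6.5 to an orthonormal basis of $\mathbb W$ and use Lemma 2.1. With probability at least $1-N^{-D}$ we get $\|{\bf E}\|\le C_1\tau$ and
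$$\|\mathcal E^jw\|_\infty\le C(C_1\tau)^jN^{-1/2}\|w\|\qquad(w\in\mathbb W,\ j\ge0).\tag{5.3}$$

1\. Take $C_0=2C_1$. By Weyl's inequality at most $r$ components are retained. For each of them, with $U_k',V_k'$ as in the proof of Theorem 2.1,
$$(U_k,V_k)=\sum_{j\ge0}\sigma_k^{-j}\mathcal E^j(U_k',V_k').\tag{5.4}$$
By (5.3), $\|\mathcal E(U_k,V_k)\|_\infty\le C\tau N^{-1/2}$. So Theorem 2.1 applies.

2\. We have ${\bf H}={\bf W}_L{\bf C}{\bf W}_K^{\rm T}$, where ${\bf C}$ is a fixed invertible matrix and the columns of ${\bf W}_L$ are the $d$ vectors $(n^j\rho^n)_{n<L}$. Divide these columns by $L^{j+1/2}$. Their Gram matrix then tends to a block diagonal matrix with Hilbert blocks, which is positive definite. Hence $\sigma_d({\bf H})\ge cN$. For large $N$ the rule of part 1 thus retains exactly $d$ components, and (3.1) follows with $D=2$.

Let $O_{\max}$ denote an entrywise bound. By (5.3) and (5.4),
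$$\widetilde{\bf H}=\sum_{k\le d}\big(\sigma_kU_k'V_k'^{\rm T}+{\bf E}V_k'V_k'^{\rm T}+U_k'U_k'^{\rm T}{\bf E}\big)+O_{\max}(\tau^2/N^2).$$
The $d$ vectors $V_k'$ lie in the row space, and their Gram matrix is ${\bf I}+O(\tau/N)$. So $\|\sum V_k'V_k'^{\rm T}-{\bf Q}\|\le C\tau/N$, and likewise for $U_k'$ and ${\bf P}$. Using (5.3) again, we obtain
$$\widetilde{\bf H}-{\bf H}={\bf PE}+{\bf EQ}-{\bf PEQ}+{\bf B}+O_{\max}(\tau^2/N^2),\qquad{\bf B}={\bf PBQ}.$$
Multiply by ${\bf P}$ on the left and by ${\bf Q}$ on the right. With ${\bf G}={\bf H}(1)-\widetilde{\bf H}$, this gives $\|{\bf B}\|\le\|{\bf PGQ}\|+C\tau^2/N$.

Next, $\|{\bf P}({\bf I}-\widetilde{\bf P})\|\le2\|{\bf E}\|/\sigma_d({\bf H})$ and ${\bf G}=({\bf I}-\widetilde{\bf P}){\bf G}$. So $\|{\bf PGQ}\|\le C\tau^2/N$. By (5.2), ${\bf B}=O_{\max}(\tau^2/N^2)$, and $\tau^2/N^2=\ln N/N$. ∎

## 6. Appendix 2: Trajectory matrices of stationary processes

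Sections 6.1–6.4 prove Theorem 3.1. The class $\mathcal F_N(r,b)$ is invariant under scaling, so we take $\delta=1$. "With high probability" (w.h.p.) means with probability $1-O(N^{-D-1})$.

We borrow from Sen and Virág [13] the circulant embedding and the separation of the large Fourier coefficients into sparse clusters. They used these tools to find the norm of a random Toeplitz matrix, for which the small coefficients can be discarded. For the uniform norm they cannot be discarded, and they are handled in Lemma 6.2.

### 6.1. The circulant model

The numbers $g_s=\sum_{|k|\le N}R_e(k)z_s^{-k}$ lie in a fixed interval $[g_-,g_+]\subset(0,\infty)$. Let $\xi_0,\dots,\xi_N$ be independent centered Gaussian variables with $\mathbb E|\xi_s|^2=g_s$, where $\xi_0$ is real and the others are circular complex. Put $\xi_{-s}=\bar\xi_s$. Then the variables $M^{-1/2}\sum_{s\in\mathbb Z_M}\xi_sz_s^n$, $0\le n<N$, have the same joint law as the $e_n$, and we identify the two series. Set
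$$B=\frac{40}{\alpha^2},\qquad c_0^2=\frac{g_-}{2B^2},\qquad\tau=c_0\sqrt{M\ln N},\qquad\kappa_s=\frac{\xi_s}{c_0\sqrt{\ln N}}.$$

We work in $\ell^2(\mathbb Z_M;\mathbb C^2)$. Let $\varphi_s$ be the isometry from $\mathbb C^2$ given by $(\varphi_sv)(n)=M^{-1/2}z_s^nv$. For a sequence $a$ with $a_{-s}=\bar a_s$, put
$$\mathcal C_a=\sum_s\varphi_s\Lambda(a_s)\varphi_s^*,\qquad\Lambda(a_s)=\begin{pmatrix}0&a_s\\\bar a_s&0\end{pmatrix}.$$
This operator is Hermitian and has norm $\|a\|_\infty$.

Let $\Pi$ be multiplication by $\Pi(n)=\mathrm{diag}(1_{[0,L-1]}(n),1_{[1-K,0]}(n))$. Identify a pair $(U,V)$ with the function $n\mapsto(U(n),V(-n))$ in the range of $\Pi$. Then $\Pi\mathcal C_\kappa\Pi$ maps $(U,V)$ to $({\bf E}V,{\bf E}^{\rm T}U)/\tau$.

For $\varepsilon\le1/2$, to be chosen below, split $\kappa=\eta+\zeta$ with
$$\eta_s=\kappa_s\min(1,\varepsilon/|\kappa_s|).$$

### 6.2. Small Fourier coefficients

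For $\|a\|_\infty\le\varepsilon$ and $\theta\in[0,1]$, define
$$\mathcal R=({\bf I}-\theta\mathcal C_a\Pi)^{-1},\qquad\mathcal A=\Pi\mathcal R=\Pi({\bf I}-\theta\Pi\mathcal C_a\Pi)^{-1}\Pi.$$
Then $\mathcal A$ is Hermitian, $\|\mathcal A\|\le2$, $\|\mathcal A-\Pi\|\le2\varepsilon$, and $\mathcal R={\bf I}+\theta\mathcal C_a\mathcal A$. Introduce the $2\times2$ matrices $\mathcal A_{st}=\varphi_s^*\mathcal A\varphi_t$, $\Pi_{st}=\varphi_s^*\Pi\varphi_t$, and
$$\Phi_{nt}=\sqrt M(\mathcal C_a\mathcal A\varphi_t)(n)=\sum_sz_s^n\Lambda(a_s)\mathcal A_{st},\qquad\Psi_{nt}=\sqrt M(\mathcal R\varphi_t)(n)=z_t^n{\bf I}+\theta\Phi_{nt}.$$
Put $Y=Y(\theta,a)=\max_{n,t}\|\Phi_{nt}\|$. Note that $Y\le\sqrt M$.

The next lemma uses the familiar displacement structure of Toeplitz inverses [14].

**Lemma 6.1.** *For $s\ne t$ we have $\|\mathcal A_{st}\|\le(1+\theta Y)^2/|s-t|$. In particular, $\|\Pi_{st}\|\le1/|s-t|$.*

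*Proof.* The cyclic shift $Z$ commutes with $\mathcal C_a$. Hence
$$[Z,\mathcal A]=[Z,\Pi]\mathcal R+\theta\mathcal A\mathcal C_a[Z,\Pi]\mathcal R=\mathcal R^*[Z,\Pi]\mathcal R,$$
and so $(z_s-z_t)\mathcal A_{st}=(\mathcal R\varphi_s)^*[Z,\Pi]\mathcal R\varphi_t$. Since $\sum_n\|\Pi(n+1)-\Pi(n)\|\le4$, the right-hand side has norm at most $4(1+\theta Y)^2/M$. Finally, $|z_s-z_t|\ge4|s-t|/M$. ∎

**Lemma 6.2.** *If $\varepsilon$ is a sufficiently small constant, then w.h.p. $Y(\theta,\eta)\le1$ for all $\theta\in[0,1]$.*

*Proof.* The constants in this proof do not depend on $\varepsilon$. We prove the following implication, uniformly in $\theta$:
$$\mathbb P(\theta Y\le1)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\big(Y>\tfrac12\big)=O(N^{-D-4}).\tag{6.1}$$
Its premise is trivial at $\theta=0$. Moreover, $\|\partial_\theta\Phi_{nt}\|\le\sqrt M\|\mathcal C_\eta\mathcal A\|^2\le\sqrt M$. So $Y(\theta)\le1/2$ implies $Y(\theta')\le1$ for $|\theta'-\theta|\le1/M$. The lemma then follows by induction along a grid of step $1/M$ and a union bound.

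Fix $\theta$ and assume the premise of (6.1).

*Step 1: stability in $\ell^4$.* Differentiation in $a$ gives $d(\mathcal C_a\mathcal A)=\mathcal R\,\mathcal C_{da}\,\mathcal A$, that is,
$$d\Phi_{nt}=\sum_s\Psi_{ns}\Lambda(da_s)\mathcal A_{st}.$$
As long as $\theta Y\le2$, we have $\|\Psi_{ns}\|\le3$ and, by Lemma 6.1, $\|\mathcal A_{st}\|\le18/(1+|s-t|)$. Hölder's inequality then gives $\|d\Phi_{nt}\|\le C\|da\|_4$. By continuity along a segment, there is an absolute constant $c_1>0$ such that, for $\|a\|_\infty,\|a'\|_\infty\le\varepsilon$,
$$\theta Y(\theta,a)\le1,\ \ \|a'-a\|_4\le c_1\quad\Longrightarrow\quad\max_{n,t}\|\Phi_{nt}(a')-\Phi_{nt}(a)\|\le\tfrac1{100}.\tag{6.2}$$

*Step 2: concentration.* The sequence $\eta$ is a function of a standard Gaussian vector $\Xi\in\mathbb R^M$. As a map into $\ell^2$ it has Lipschitz constant $C/\sqrt{\ln N}$. Put $v=2\sqrt{(D+6)\ln N}$. If two values of $\Xi$ are within distance $v$, the corresponding sequences satisfy
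$$\|\eta-\eta'\|_4^2\le\|\eta-\eta'\|_\infty\|\eta-\eta'\|_2\le C\varepsilon\le c_1^2$$
for small $\varepsilon$. We use the Gaussian concentration inequality [15]: for every Borel set $G$,
$$\mathbb P(\Xi\in G)\,\mathbb P(\mathrm{dist}(\Xi,G)\ge v)\le e^{-v^2/4}=N^{-D-6}.$$
Taking $G=\{\theta Y\le1\}$ and using (6.2), we get
$$\mathbb P(\theta Y>2)\le2N^{-D-6}.\tag{6.3}$$

Next let $X$ be the real or imaginary part of an entry of $\Phi_{nt}$, and let $m$ be its median conditional on $\theta Y\le1$. The sets $\{\theta Y\le1,X\le m\}$ and $\{\theta Y\le1,X\ge m\}$ both have probability at least $1/4$. By (6.2), $|X-m|\le1/100$ outside an event of probability $8N^{-D-6}$. Since $|X|\le\sqrt M$, it follows that
$$\mathbb P\big(\|\Phi_{nt}-\mathbb E\Phi_{nt}\|>\tfrac14\big)=O(N^{-D-6}).$$
There are $M^2$ pairs $(n,t)$. So (6.1) follows once we show that $\|\mathbb E\Phi_{nt}\|\le C\varepsilon+o(1)$ uniformly.

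*Step 3: the mean.* Fix $n,t$ and put
$$\omega_s=\|\mathcal A_{st}\|+\|\mathcal A_{-s,t}\|,\qquad\beta_s=\frac1{1+|s-t|}+\frac1{1+|s+t|}.$$
By (6.3) and Lemma 6.1,
$$\mathbb E\omega_s\le C\beta_s,\qquad\mathbb E|\eta_s|^2\omega_s\le C\beta_s/\ln N,\qquad\sum_s\beta_s\le C\ln N.$$
Let $\mathcal A^{(s)}$ be $\mathcal A$ with $\eta_{\pm s}$ replaced by zero. The resolvent identity reads
$$\mathcal A=\mathcal A^{(s)}+\theta\sum_{u\in\{s,-s\}}\mathcal A^{(s)}\varphi_u\Lambda(\eta_u)\varphi_u^*\mathcal A.$$
It gives $\|\mathcal A_{ut}-\mathcal A_{ut}^{(s)}\|\le2\varepsilon\omega_s$ for $u=\pm s$. Since $\|\mathcal A^{(s)}-\Pi\|\le2\varepsilon$, it also gives
$$\mathcal A_{st}=\mathcal A^{(s)}_{st}+\theta\sum_{u\in\{s,-s\}}\Pi_{su}\Lambda(\eta_u)\mathcal A^{(s)}_{ut}+O(\varepsilon|\eta_s|\omega_s).$$
The variable $\eta_s$ is centered and independent of $\mathcal A^{(s)}$. Therefore
$$\mathbb E\big[\Lambda(\eta_s)\mathcal A_{st}\big]=\theta\sum_{u\in\{s,-s\}}\mathbb E\big[\Lambda(\eta_s)\Pi_{su}\Lambda(\eta_u)\big]\,\mathbb E\mathcal A_{ut}+O(\varepsilon\beta_s/\ln N).$$

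Multiply by $z_s^n$ and sum over $s$. The remainders contribute $O(\varepsilon)$. The terms with $u=-s\ne s$ contribute at most $(C/\ln N)\sum_{s\ne0}\beta_s/|2s|$, which is $O(1/\ln N)$ by the Cauchy–Schwarz inequality.

For $u=s$ we have $\Pi_{ss}=\mathrm{diag}(L,K)/M$. Hence, uniformly in $s$,
$$\mathbb E\big[\Lambda(\eta_s)\Pi_{ss}\Lambda(\eta_s)\big]=\frac{g_s+o(1)}{c_0^2\ln N}\cdot\frac{\mathrm{diag}(K,L)}M.$$
The $o(1)$ here contributes $o(1)$ to the sum. Finally,
$$\sum_sg_sz_s^n\mathcal A_{st}=\sum_{|k|\le N}R_e(k)\,\Pi(n-k)\Psi_{n-k,t},$$
and this has bounded expectation by (6.3). So the remaining terms contribute $O(1/\ln N)$. ∎

From now on $\varepsilon$ is fixed, and constants may depend on it. By Lemmas 6.1 and 6.2, w.h.p. for $a=\eta$ and all $\theta\in[0,1]$,
$$Y\le1,\qquad\|\mathcal A_{st}\|\le\frac8{1+|s-t|}.\tag{6.4}$$

### 6.3. Large Fourier coefficients

Let $T=\{s:|\kappa_s|>\varepsilon\}$ be the support of $\zeta$. Choose $\beta\in(0,1/8]$ such that $\mathbb P(s\in T)\le N^{-4\beta}$ for all $s$, and put
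$$\ell=N^\beta,\qquad\gamma=\ell^{-1/2}.$$
Join $s,t\in T$ if $\big||s|-|t|\big|\le\ell$, and call the connected components *clusters*. Each cluster is symmetric, and distinct clusters are at distance more than $\ell$.

A given set of at most $\ell^2$ values of $|s|$ contains $k$ values from $T$ with probability at most $N^{-2\beta k}$. So w.h.p. every arc of at most $\ell^2$ points contains at most $C$ points of $T$. It follows that, for all clusters $\Gamma$ and all $t\in\mathbb Z_M$,
$$|\Gamma|\le C,\qquad\sum_{s\in T,\ |s-t|>\ell}\frac1{|s-t|}\le\frac{C\ln N}\ell.\tag{6.5}$$
Also $\|\kappa\|_\infty\le C$ w.h.p., which gives the bound for $\|{\bf E}\|$ in Theorem 3.1.

For a cluster $\Gamma$, put $\zeta^\Gamma=\zeta1_\Gamma$ and
$$y_\Gamma=\|\Pi\mathcal C_{\eta+\zeta^\Gamma}\Pi\|.$$
Let $y_*$ be the $2r$-th largest of the numbers $y_\Gamma$.

**Lemma 6.3.** *W.h.p. there are at least $2r$ clusters, $y_*\ge2$, and at most $C$ clusters satisfy $y_\Gamma>(1-2\gamma)y_*$.*

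*Proof.* Choose $cN/\ell$ points $s\in[N/4,N/2]$ spaced more than $3\ell$ apart. For each of them, consider the event that $|\kappa_s|\ge B$ and that no other point of $T$ lies within distance $\ell$. These events are independent and have probability at least $N^{-1/2}/2$. So w.h.p. at least $2r$ of them occur. Each such event produces a cluster $\Gamma=\{s,-s\}$ with
$$y_\Gamma\ge\|\varphi_s^*\Pi\mathcal C_{\zeta^\Gamma}\Pi\varphi_s\|-\varepsilon\ge(B-\varepsilon)\big(LK/M^2-|2s|^{-2}\big)-\varepsilon\ge2.$$

Now condition on $\eta$, and assume (6.5). Almost surely $\eta$ determines $T$ and the phases of $\zeta$. The moduli $p_s=|\zeta_s|$, for $s\in T$ with $0\le s\le N$, are conditionally independent. Their densities are proportional to
$$(\varepsilon+p)^j\exp\big(-\lambda_s(\varepsilon+p)^2\ln N\big),\qquad j\in\{0,1\},\quad c\le\lambda_s\le C.$$
In particular, the $y_\Gamma$ are conditionally independent. Choose a constant $B_1$ such that each $p_s$ exceeds $B_1$ with conditional probability at most $N^{-5}$.

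The function $y_\Gamma(p)$ is convex, and $y_\Gamma(0)\le1/2$. Hence, for $y\ge1$, multiplication of $p$ by $1+6\gamma$ maps the set $\{y_\Gamma>y,\ \max p_s\le B_1\}$ into $\{y_\Gamma>(1+3\gamma)y\}$. On the former set this map decreases the joint density by a factor no smaller than $1-C\gamma\ln N$, and its Jacobian is at least one. So the function $\mu(y)=\sum_\Gamma\mathbb P(y_\Gamma>y\mid\eta)$ satisfies
$$\mu((1+3\gamma)y)\ge(1-C\gamma\ln N)\,\mu(y)-N^{-3}\qquad(y\ge1).\tag{6.6}$$

Put $y_j=(1+3\gamma)^j$. Let $j_0\ge0$ be the first index with $\mu(y_{j_0})\le\ln^2N$, and let $j_1=\max(j_0-2,0)$. By (6.6), $\mu(y_{j_1})\le2\ln^2N$.

If $j_0\ge2$, then $\mu(y_{j_0-1})>\ln^2N$, and Chernoff's inequality gives $y_*>y_{j_0-1}$ w.h.p. If $j_0\le1$, we use $y_*\ge2$ instead. In both cases $(1-2\gamma)y_*\ge y_{j_1}$.

For $j\ge j_1$, (6.6) shows that the expected number of $y_\Gamma$ in $(y_j,y_{j+1}]$ is at most $C\gamma\ln^3N+N^{-3}\le\gamma^{1/2}$. By independence, this interval contains $k$ or more of them with probability at most $\gamma^{k/2}$. Since $y_\Gamma\le\|\kappa\|_\infty\le C$, only $O(1/\gamma)$ intervals matter. For a large constant $k$, w.h.p. each of them contains fewer than $k$ values.

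Two such intervals cover $((1-2\gamma)y_*,y_*]$, and fewer than $2r$ values exceed $y_*$. ∎

All remaining arguments for Theorem 3.1 are deterministic. We work on the event where (6.4), (6.5), the arc bound preceding (6.5), the bound $\|\kappa\|_\infty\le C$ and Lemma 6.3 hold. This event does not involve the signal.

**Lemma 6.4.** *The $2r$-th singular value of ${\bf E}$ is at least $(1-\gamma)y_*\tau$.*

*Proof.* Take the $2r$ clusters with the largest $y_\Gamma$. The operator $\Pi\mathcal C_{\eta+\zeta^\Gamma}\Pi$ has symmetric spectrum, so it has a unit eigenvector $\chi_\Gamma$ with eigenvalue $y_\Gamma$. With $\theta=1/y_\Gamma$ we have $\chi_\Gamma=\theta\mathcal A\mathcal C_{\zeta^\Gamma}\chi_\Gamma$. By (6.4),
$$\|\varphi_s^*\chi_\Gamma\|\le\frac C{1+\mathrm{dist}(s,\Gamma)}.$$
Together with (6.5), this gives
$$\|(\Pi\mathcal C_\kappa\Pi-y_\Gamma)\chi_\Gamma\|\le\frac{C\ln N}\ell,\qquad|\chi_{\Gamma'}^*\chi_\Gamma|\le\frac{C\ln N}\ell\quad(\Gamma'\ne\Gamma).$$
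Put $y=(1-\gamma)y_*$. Up to errors $O(\ln N/\ell)=o(\gamma)$, the $2r\times2r$ matrix with entries $\chi_{\Gamma'}^*(\Pi\mathcal C_\kappa\Pi-y)\chi_\Gamma$ is diagonal, with entries $y_\Gamma-y\ge2\gamma$. So it is positive definite, and the minimax principle gives the assertion. ∎

### 6.4. Proof of Theorem 3.1

Let $k\le r$, $\psi=(U_k,V_k)$, $\lambda=\sigma_k/\tau$ and $\theta=1/\lambda$. Since $\operatorname{rank}{\bf H}\le r$, Weyl's inequality and Lemma 6.4 give
$$\lambda\ge(1-\gamma)y_*\ge1.$$
This proves the bound for $\sigma_k$.

The vector
$$w=({\bf H}V_k,{\bf H}^{\rm T}U_k)/\sigma_k=\psi-\theta\Pi\mathcal C_\kappa\psi$$
has norm at most $C$. Its two components are segments of solutions of the LRF and of the time-reversed LRF, and both formulas satisfy (2.1). By Lemma 2.1, $w=\Pi w^\circ$, where for some points $t_1,\dots,t_{2r}$
$$\|\varphi_t^*w^\circ\|\le C\sum_j(1+|t-t_j|)^{-2}.\tag{6.7}$$
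Solving the eigenvector equation for the part containing $\eta$, we obtain
$$\psi=\mathcal A(w^\circ+\theta\mathcal C_\zeta\psi).\tag{6.8}$$

Put $\psi_s=\varphi_s^*\psi$ and $S=\sum_{s\in T}\|\psi_s\|$. We claim that $S\le C$. By (6.8),
$$\psi_s=q_s+\theta\sum_{t\in T}\mathcal A_{st}\Lambda(\zeta_t)\psi_t,\qquad q_s=\varphi_s^*\mathcal Aw^\circ.\tag{6.9}$$
From (6.4) and (6.7) we get $\|q_s\|\le C\sum_j(1+|s-t_j|)^{-1}$.

Call a cluster *exceptional* if $y_\Gamma>(1-\gamma)\lambda$ or if it is within distance $\ell$ of some $t_j$. Since $(1-\gamma)\lambda\ge(1-2\gamma)y_*$, Lemma 6.3 and the arc bound show that there are at most $C$ such clusters. They contribute at most $C$ to $S$.

Let $\Gamma$ be any other cluster. Put $\mathcal A_\Gamma=(\mathcal A_{st})_{s,t\in\Gamma}$ and $\Lambda_\Gamma=\mathrm{diag}(\Lambda(\zeta_s))_{s\in\Gamma}$. The operator
$$\mathcal A'=\Pi({\bf I}-\theta\Pi\mathcal C_{\eta+\zeta^\Gamma}\Pi)^{-1}\Pi$$
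has norm at most $1/\gamma$ and satisfies $\mathcal A'=\mathcal A+\theta\mathcal A'\mathcal C_{\zeta^\Gamma}\mathcal A$. Consequently,
$$({\bf I}-\theta\mathcal A_\Gamma\Lambda_\Gamma)^{-1}={\bf I}+\theta\mathcal A'_\Gamma\Lambda_\Gamma,$$
and this matrix has norm at most $C/\gamma$. Since $|\Gamma|\le C$, equation (6.9) yields
$$\sum_{s\in\Gamma}\|\psi_s\|\le\frac C\gamma\sum_{s\in\Gamma}\Big(\|q_s\|+\sum_{t\in T\setminus\Gamma}\frac{\|\psi_t\|}{|s-t|}\Big).$$
Sum over the clusters that are not exceptional and use (6.5):
$$S\le C+\frac{C\ln N}{\gamma\ell}(1+S).$$
Since $\gamma\ell=N^{\beta/2}$, the claim follows.

By (6.8),
$$\mathcal C_\kappa\psi=\mathcal C_\eta\mathcal A(w^\circ+\theta\mathcal C_\zeta\psi)+\mathcal C_\zeta\psi.$$
Expand $w^\circ$ and $\mathcal C_\zeta\psi$ in the $\varphi_t$, and use $Y\le1$ together with (6.7). We get
$$\max_n\|(\mathcal C_\kappa\psi)(n)\|\le M^{-1/2}\Big(\sum_t\|\varphi_t^*w^\circ\|+CS\Big)\le CM^{-1/2}.$$
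Multiplying by $\tau$ gives $\|{\bf E}V_k\|_\infty+\|{\bf E}^{\rm T}U_k\|_\infty\le C\sqrt{\ln N}$. ∎

### 6.5. Linear processes

Let the noise be as in Section 4. Put $\tau=\sqrt{N\ln N}$ and $\mathcal E(U,V)=({\bf E}V,{\bf E}^{\rm T}U)$. Bounding the terms of a Neumann series in the uniform norm is a known device for matrices with independent entries [16]. The following lemma is its Hankel version.

**Lemma 6.5.** *There is $C_1$ such that, for each nonrandom $w$, w.h.p. $\|{\bf E}\|\le C_1\tau$ and $\|\mathcal E^kw\|_\infty\le(C_1\tau)^k\|w\|_\infty$ for all $k\ge1$.*

*Proof.* The circulant embedding gives $\|{\bf E}\|\le\max_s|\sum_{n<N}e_nz_s^n|$. Each sum is sub-Gaussian with parameter $C\sqrt N$. So $\|{\bf E}\|\le C\tau$ w.h.p., as in [17]. This also settles the case $k>\ln N$, because then $\sqrt{N+1}\le2^k$.

Let $\upsilon_n'$ be independent copies of $C|X|X'$. Here $X$ is standard Gaussian, and $X'$ is independent of $X$ and equals $2$ or $-1$ with probabilities $1/3$ and $2/3$. The $\upsilon_n'$ are centered and sub-Gaussian. For large $C$ they satisfy $|\mathbb E\upsilon_n^j|\le\mathbb E(\upsilon_n')^j$ for all $j\ge1$. By Hölder's inequality,
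$$\sum_{0\le n_1,\dots,n_q<N}|\mathbb Ee_{n_1}\cdots e_{n_q}|\le\sum_{j_1,\dots,j_q}|c_{j_1}\cdots c_{j_q}|\;\mathbb E\prod_{i=1}^q\sum_{n<N}\upsilon'_{n+j_i}\le(CqN)^{q/2}.$$

A coordinate of $\mathcal E^kw$ is a sum over paths of length $k$ from a given index. Because ${\bf E}$ is a Hankel matrix, such a path is determined by the indices $n_1,\dots,n_k$ of the entries it uses. So the coordinate is a linear combination of the products $e_{n_1}\cdots e_{n_k}$, with coefficients bounded by $\|w\|_\infty$. For even $p$, its $p$-th moment is therefore at most $\|w\|_\infty^p(CkpN)^{kp/2}$.

For $k\le\ln N$, choose an even $p$ with $\ln N\le kp\le3\ln N$. Markov's inequality and a union bound over $k$ and the coordinates complete the proof. ∎
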